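\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs,parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{The Inverse Problem with Free Design}

\title{\bf Minimax Rates for Infinitely Divisible Moving Average Random Fields with Freely Chosen Observation Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L\'evy density of a stationary independently scattered random measure $\Lambda$ is to be estimated, away from the origin, from $N$ values of the field $\int_{\R^d}f(t-s)\Lambda(ds)$. The kernel $f$ is known, and the observation points are chosen freely in advance. We consider known classes of triplets with bounded drift and Gaussian variance whose L\'evy densities are locally $\beta$-H\"older and lie below a monotone envelope. Let $\psi$ be the Pruitt function of the class and let $N\eps_N^{2\beta+1}=\psi(\eps_N)$. We prove that no $N$ linear functionals of $\Lambda$, fixed in advance, allow a mean square error of smaller order than $\eps_N^{2\beta}$. This order is attained for every non-zero simple kernel in every dimension. Under a scaling condition on the envelope, it is also attained for a class of kernels with one singular point, including Mat\'ern kernels and gamma kernels with non-zero exponent. With a Gaussian part the rate is $N^{-2\beta/(2\beta+3)}$. For noise of finite variation, the Ornstein--Uhlenbeck kernel has a strictly slower rate.
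\end{abstract}

\noindent
Keywords: Infinitely divisible random measure; moving average; L\'evy density; optimal design; minimax rate; Pruitt function.

\section{Introduction}

Let $\Lambda$ be a stationary infinitely divisible independently scattered random measure on $\R^d$ with drift $a_0$, Gaussian variance $b_0$ and L\'evy density $v_0$. For a known kernel $f$, consider
\begin{equation}\label{eq:X}
X(t)=\int_{\R^d}f(t-s)\Lambda(ds),\qquad t\in\R^d .
\end{equation}
Karcher, Roth, Spodarev and Walk \cite{KRSW} posed the problem of recovering $v_0$ from $X(t_1),\dots,X(t_N)$ for a simple kernel $f=\sum_k f_k\id_{\Delta_k}$. We ask how accurately this can be done with $N$ observations at the best possible points, and how the answer depends on $f$.

Known methods meet two obstacles. First, they use the law of $X(0)$, whose L\'evy density is a mixture of dilations of $v_0$. In \cite{KRSW} this mixture is inverted when one value of $f$ dominates the others. Gl\"uck, Roth and Spodarev \cite{GRS} characterize its invertibility in weighted $L^2$-spaces, and Roth \cite{Roth} treats linear functionals. For some kernels no inversion is possible: if $f$ takes the values $1$ and $-1$ on sets of equal volume, then $X(0)$ carries no information on the odd part of $v_0$.

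Second, the Gaussian part and the small jumps blur the large jumps. The rates of Belomestny, Panov and Woerner \cite{BPW} and of Belomestny, Orlova and Panov \cite{BOP}, who allow a Gaussian part for $d=1$, are logarithmic. For a L\'evy process with a Gaussian part observed at a fixed step, logarithmic rates are unavoidable \cite{NR}. All these papers use a fixed grid.

We show that a suitable choice of points removes the first obstacle entirely, and we find the exact price of the second. Suppose that $b_0\le\bar b$ and $v_0(x)\le w(|x|)$ with $w$ non-increasing, that $a_0$ is bounded, and that $v_0$ is $\beta$-H\"older near the point $x_0\ne0$ of interest. Put
\begin{equation}\label{eq:psi}
\psi(\eps)=\frac{\bar b}{\eps^2}+\int_\R\min\Big\{1,\frac{x^2}{\eps^2}\Big\}w(|x|)\,dx,
\qquad N\eps_N^{2\beta+1}=\psi(\eps_N).
\end{equation}
The function $\psi$ is the symmetric form of Pruitt's function \cite{Pruitt}. Our results are the following.
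\begin{enumerate}
\item For any $N$ stochastic integrals with respect to $\Lambda$, chosen in advance, the minimax mean square error is at least of order $\eps_N^{2\beta}$. This covers all kernels and all such designs at once.
\item Every non-zero simple kernel attains this order. Nothing is assumed about its values, the shape of the bounded sets $\Delta_k$, or the moments of $\Lambda$.
\item Under the scaling condition (W) below, so do the kernels of class (S), which have one power or logarithmic singularity. Among them are Mat\'ern kernels and the gamma kernels $x_+^\gamma e^{-x}$ with $\gamma>-1/2$, $\gamma\neq0$.
\item The remaining case $\gamma=0$, the Ornstein--Uhlenbeck process, does not attain this order if $\bar b=0$ and $\int_0^1xw(x)dx<\infty$.
\end{enumerate}
Thus point values of the fields in 2.\ and 3.\ are, up to a constant, as useful as the best linear measurements of $\Lambda$ itself. Table \ref{tab} lists the rates. The optimal designs consist of distant clusters, each with a bounded number of points. We make no claim about fixed grids or sequentially chosen points.

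\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}\toprule
Envelope near the origin & order of $\psi(\eps)$ & order of $\eps_N^{2\beta}$\\\midrule
$\bar b=0$, $w$ integrable & $1$ & $N^{-2\beta/(2\beta+1)}$\\
$\bar b=0$, $w(x)\asymp x^{-1}$ & $\log(1/\eps)$ & $(N/\log N)^{-2\beta/(2\beta+1)}$\\
$\bar b=0$, $w(x)\asymp x^{-1-\alpha}$, $0<\alpha<2$ & $\eps^{-\alpha}$ & $N^{-2\beta/(2\beta+1+\alpha)}$\\
$\bar b>0$ & $\eps^{-2}$ & $N^{-2\beta/(2\beta+3)}$\\\bottomrule
\end{tabular}
\caption{The rate for compound Poisson, gamma-type and stable-type noise, and for noise with a Gaussian part.}\label{tab}
\end{table}

The closest work on designs concerns L\'evy processes. Kappus \cite{Kappus} bounds the risk for given irregular observation times in the finite variation case, with lower bounds for polynomially decaying characteristic functions. High frequency data are treated in \cite{BL,DM}. Her bounds suggest increments of length about $1/\psi(\eps)$. For a L\'evy process, however, every design reduces to independent increments, and a jump enters an increment with the factor one. Neither is true for \eqref{eq:X}, and most of our work addresses these two points.

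Several tools are borrowed. Our lower bound distributes a shift over independent summands, as in Zamir's proof of the Fisher information inequality \cite{Zamir}. We combine this with a trace identity and the Mecke formula. The estimator uses the logarithmic series known from decompounding \cite{BG}. Differences of high order are a standard way to isolate the singularity of a kernel, see \cite{BLP}.

Section \ref{sec:pre} collects notation and standard facts, and Section \ref{sec:ip} states the results. The lower bound is proved in Section \ref{sec:low}. Section \ref{sec:est} gives an estimator based on repeated copies of one cluster, and Section \ref{sec:con} constructs the clusters. Section \ref{sec:ou} deals with the Ornstein--Uhlenbeck kernel. A moment bound is proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

We write $\nu_d$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, $\supp g=\{g\neq0\}$ and $\F g(u)=\int e^{i\langle u,x\rangle}g(x)dx$. The space $C^\beta(J)$ consists of the bounded functions on $J$ with $\lceil\beta\rceil-1$ bounded derivatives, the last being H\"older of order $\beta-\lceil\beta\rceil+1$. It carries the usual norm. Positive constants $c,C$ may change from line to line. They never depend on $N$, on the bandwidth $\eps$ or on the unknown triplet.

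\subsection{Infinitely Divisible Random Measures}

For a $\Lambda$-integrable, possibly vector valued function $g$, write $\Lambda(g)=\int g\,d\Lambda$, see \cite{RR}. We use the L\'evy--It\^o form
\begin{align*}
\Lambda(g)=a_0\int g\,ds+\sqrt{b_0}\,W(g)
&+\iint_{|x|\le1}xg(s)\big(\Pi(ds,dx)-v_0(x)\,ds\,dx\big)\\
&+\iint_{|x|>1}xg(s)\,\Pi(ds,dx).
\end{align*}
Here $W$ is Gaussian white noise and $\Pi$ is an independent Poisson process with intensity $v_0(x)\,ds\,dx$. Its points $(s,x)$ are called jumps. For a Poisson process $\Pi$ with intensity measure $\mu$ and $F\ge0$, the Mecke formula \cite[Theorem 4.1]{LP} reads
$$\E\sum_{y\in\Pi}F(y,\Pi)=\int\E F(y,\Pi+\delta_y)\,\mu(dy).$$

\subsection{Hellinger Distance}

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For random elements, $d_H$ refers to their laws. The quantity $d_H^2$ is jointly convex, subadditive for products and weakly lower semicontinuous, and measurable maps do not increase it. Shifting white noise by $u\in L^2$ gives $d_H^2\le\|u\|_2^2/4$. Poisson processes with intensities $m,m'$ satisfy $d_H^2\le\int(\sqrt m-\sqrt{m'})^2$.

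We use Assouad's lemma in the following form \cite[Theorem 2.12]{Tsy}.

\begin{lemma}\label{lem:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^M$, satisfy $d_H^2(P_\omega,P_{\omega'})\le1$ whenever $\omega,\omega'$ differ in one coordinate. Then every estimator $\hat\omega$ satisfies $\max_\omega\E_\omega\sum_l|\hat\omega_l-\omega_l|\ge cM$ with an absolute constant $c>0$.
\end{lemma}

\section{Inverse Problem}\label{sec:ip}

Fix a bounded open interval $J$ with $0\notin\bar J$, a compact interval $I\subset J$ of positive length, and numbers $\beta,L>0$, $\bar b\ge0$. Let $w:(0,\infty)\to[0,\infty)$ be non-increasing with
$$\int_0^\infty\min\{1,x^2\}w(x)dx<\infty,\qquad w\big(\sup\nolimits_{x\in J}|x|\big)>0.$$
Let $\T$ be the class of triplets such that
$$|a_0|\le L,\qquad b_0\le\bar b,\qquad v_0(x)\le w(|x|)\ \ (x\neq0),\qquad\|v_0\|_{C^\beta(J)}\le L.$$
The function $\psi$ in \eqref{eq:psi} is positive, continuous and non-increasing, with $\psi(\infty)=0$ and
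\begin{equation}\label{eq:doubling}
\psi(\eps/\lambda)\le\lambda^2\psi(\eps),\qquad\lambda\ge1 .
\end{equation}
Hence $\eps_N$ is well defined and tends to zero. The symbol $\|v\|$ denotes either $|v(x_0)|$ for a fixed $x_0\in I$ or the norm in $L^2(I)$. All results hold for both choices.

\begin{problem}
Find the order of
$$R_N(f)=\inf_{t_1,\dots,t_N\in\R^d}\ \inf_{\hat v}\ \sup_{\T}\ \E\|\hat v-v_0\|^2,$$
where $\hat v$ runs over all estimators based on $X(t_1),\dots,X(t_N)$.
\end{problem}

Define $R_N^{\rm lin}$ in the same way for observations $\Lambda(\varphi_1),\dots,\Lambda(\varphi_N)$. The first infimum then runs over all real functions $\varphi_1,\dots,\varphi_N$ that are $\Lambda$-integrable throughout $\T$. Clearly $R_N^{\rm lin}\le R_N(f)$.

\begin{theorem}\label{th:low}
For all large $N$ we have $R_N^{\rm lin}\ge c\,\eps_N^{2\beta}$.
\end{theorem}

\begin{theorem}\label{th:simple}
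Let $f=\sum_{k=1}^nf_k\id_{\Delta_k}$ with bounded Borel sets $\Delta_k$, and suppose that $f$ is not zero a.e. Then $R_N(f)\asymp R_N^{\rm lin}\asymp\eps_N^{2\beta}$ as $N\to\infty$.
\end{theorem}

For kernels that are not simple we make the following assumptions.
\begin{description}
\item[(S)] $f\in C^\infty(\R^d\setminus\{0\})$, and $f$ and all its derivatives decrease faster than any power at infinity. Near the origin, $f=u_0+\Phi u_1$ with $u_0,u_1\in C^\infty$ and $u_1(0)\ne0$. For some $\gamma>-d/2$, the function $\Phi$ is one of
\begin{gather*}
|x|^\gamma\ \ (\gamma\ne0,2,4,\dots),\qquad|x|^\gamma\log|x|\ \ (\gamma=0,2,4,\dots),\\
x_+^\gamma=x^\gamma\id\{x>0\}\ \ (d=1,\ \gamma\ne0).
\end{gather*}
\item[(W)] There is $\kappa\in(0,1]$ such that $\int_\eps^\infty(x/\eps)^\kappa w(x)dx\le C\psi(\eps)$ for $0<\eps\le1$.
\end{description}
Condition (W) holds in the last two rows of Table \ref{tab} whenever $\int_1^\infty x^aw(x)dx<\infty$ for some $a>0$. Condition (S) holds for $e^{-|x|}$, for the gamma kernels with $\gamma\neq0$, and for the Mat\'ern kernels $|x|^\mu K_\mu(|x|)$ with $\mu>-d/4$ not a negative integer. Under both conditions, $f$ is $\Lambda$-integrable throughout $\T$ by \cite[Theorem 2.7]{RR}, because $\int(f^2+|f|^\kappa)<\infty$.

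\begin{theorem}\label{th:sing}
Under {\rm(S)} and {\rm(W)} we have $R_N(f)\asymp\eps_N^{2\beta}$ as $N\to\infty$.
\end{theorem}

\begin{theorem}\label{th:ou}
Let $d=1$, $f(x)=e^{-x}\id\{x\ge0\}$ and $\int_1^\infty w(x)\log x\,dx<\infty$. Then $R_N(f)\ge cN^{-2\beta/(2\beta+2)}$ for large $N$. If moreover $\bar b=0$ and $\int_0^1xw(x)dx<\infty$, then $R_N(f)/\eps_N^{2\beta}\to\infty$.
\end{theorem}

\section{Lower Bound for Linear Observations}\label{sec:low}

We move some jumps of size close to $x_0$ by a small amount, and hide this move in the Gaussian part and in the sizes of all jumps. The cost is controlled by the trace of an $N\times N$ matrix with eigenvalues in $[0,1]$.

Fix a probability density $\zeta$, vanishing outside $[-1,1]$, with $\sqrt\zeta\in C^\infty(\R)$. If $U$ has density $\zeta$, then $d_H^2(U,U+t)\le Ct^2$.

Consider a stationary marked Poisson process $\{(s_i,\ell_i,\sigma_i)\}$ on $\R^d$. The marks $(\ell_i,\sigma_i)$ take finitely many values $(\eta_k,0)$, with intensities $\lambda_k$, and the two values $(\eps,\pm1)$, each with intensity $\lambda$. Assume that
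$$\psi_*:=\frac{\bar b}{\eps^2}+\sum_k\lambda_k\min\Big\{1,\frac{\eta_k^2}{\eps^2}\Big\}>0 .$$

\begin{lemma}\label{lem:info}
Let $\varphi:\R^d\to\R^N$ be bounded with bounded support, and let $V$ be a random vector in $\R^N$. Given $V$ and the Poisson process, let $W$ be white noise and let the $U_i$ have density $\zeta$, all independent. Put
$$V_\theta=V+\sqrt{\bar b}\,W(\varphi)+\sum_i(\ell_iU_i+\theta\sigma_i)\varphi(s_i).$$
Then $d_H^2(V_0,V_\theta)\le CN\lambda\theta^2/(\eps^2\psi_*)$, where $C$ depends only on $\zeta$.
\end{lemma}

\begin{proof}
Add $\sqrt\tau\,W'$ to both vectors, where $W'$ is an independent standard normal vector and $\tau>0$. By lower semicontinuity, a bound that is uniform in $\tau$ suffices. Condition on $V$ and on the Poisson process, and set
$$G=\tau\,{\rm Id}+\bar b\int\varphi\varphi^\top ds+\sum_i\ell_i^2\varphi(s_i)\varphi(s_i)^\top,\qquad y=\theta\sum_i\sigma_i\varphi(s_i),\qquad u=G^{-1}y.$$
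Shift $W'$ by $\sqrt\tau u$, shift $W$ by the function $\sqrt{\bar b}\langle\varphi,u\rangle$, and shift $U_i$ by $\ell_i\langle\varphi(s_i),u\rangle$. This adds $Gu=y$ to the observation. The squared norms of the shifts sum to $u^\top Gu=y^\top G^{-1}y$. By subadditivity and convexity, the squared distance is at most $C\,\E\,y^\top G^{-1}y$.

Put $Q(s)=\varphi(s)^\top G^{-1}\varphi(s)$. By the Sherman--Morrison formula, adding a point $(s,\ell,\sigma)$ changes $Q(s)$ into $Q(s)/(1+\ell^2Q(s))$. The non-zero $\sigma_i$ are independent symmetric signs, and $G$ does not depend on these signs. The Mecke formula therefore gives
$$\E\,y^\top G^{-1}y=\theta^2\,\E\sum_{i:\sigma_i\ne0}Q(s_i)=\frac{2\lambda\theta^2}{\eps^2}\int\E\frac{\eps^2Q(s)}{1+\eps^2Q(s)}\,ds .$$
A second application of the Mecke formula yields
\begin{align*}
N\ge\E\operatorname{tr}\big(G^{-1}(G-\tau\,{\rm Id})\big)
&\ge\int\E\Big[\bar b\,Q(s)+\sum_k\lambda_k\frac{\eta_k^2Q(s)}{1+\eta_k^2Q(s)}\Big]ds\\
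&\ge\psi_*\int\E\frac{\eps^2Q(s)}{1+\eps^2Q(s)}\,ds .
\end{align*}
The two displays prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
\emph{Small jumps.} Let $\eta_k=2^{-k}$ and $\lambda_k=\eta_kw(4\eta_k)/\|\zeta\|_\infty$. Fix $k_0$ with $4\eta_{k_0}<\inf_J|x|$. For $k\ge k_0$, the functions $\lambda_k\eta_k^{-1}\zeta(x/\eta_k-3)$ lie below $w$ and are supported in the disjoint intervals $(2\eta_k,4\eta_k)$. By monotonicity of $w$,
$$\lambda_k\min\{1,\eta_k^2/\eps^2\}\ge c\int_{4\eta_k}^{8\eta_k}\min\{1,x^2/\eps^2\}w(x)dx .$$
For $\eps\le1$, the sum of the right-hand sides is bounded below by a positive constant. The part of $\psi(\eps)$ coming from $|x|>8\eta_{k_0}$ is bounded above. Hence $\psi_*\ge c\psi(\eps)$ if we keep the indices $k_0\le k\le k_1$ with $k_1=k_1(\eps)$ large. Put
$$v^*(x)=c_0\id_J(x)+\sum_{k=k_0}^{k_1}\lambda_k\eta_k^{-1}\zeta(x/\eta_k-3),\qquad c_0=\tfrac12\min\{L,w(\sup\nolimits_J|x|)\}.$$

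\emph{Hypotheses.} Let $c_1=c_0/\|\zeta\|_\infty$ and $\theta=c_2\eps^{\beta+1}$ with a small constant $c_2$. For points $x_1,\dots,x_M$ at mutual distances at least $8\eps$, define
$$e_l(x)=c_1\sum_{\sigma=\pm1}\Big[\zeta\Big(\frac{x-x_l-2\sigma\eps-\sigma\theta}{\eps}\Big)-\zeta\Big(\frac{x-x_l-2\sigma\eps}{\eps}\Big)\Big].$$
For small $\eps$, the function $e_l$ vanishes outside $(x_l-4\eps,x_l+4\eps)$, and
\begin{equation}\label{eq:el}
\int e_l=0,\qquad\|e_l^{(j)}\|_\infty\le C_jc_2\eps^{\beta-j},\qquad\int e_l^2\ge cc_2^2\eps^{2\beta+1}.
\end{equation}
For the $L^2$-loss take $M\asymp1/\eps$, with all supports in $I$. For the pointwise loss take $M=1$ and $x_1=x_0-(2+u_*)\eps$, where $\zeta'(u_*)\ne0$. Then $|e_1(x_0)|\ge cc_2\eps^\beta$. For $\omega\in\{0,1\}^M$ consider
\begin{equation}\label{eq:hyp}
v_0=v^*+\sum_l\omega_le_l,\qquad b_0=\bar b,\qquad a_0=\int_{-1}^1x\,(v_0-v^*)(x)\,dx.
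\end{equation}
These triplets belong to $\T$ when $c_2$ and $\eps$ are small. Under each of them, $\Lambda$ is the sum of $\sqrt{\bar b}\,W$, its uncompensated jumps, and a drift that does not depend on $\omega$.

\emph{Distance of neighbours.} Let $\omega,\omega'$ differ only in the coordinate $l$. First let $\varphi=(\varphi_1,\dots,\varphi_N)$ be bounded with bounded support. The density $v_0$ is the sum of the bumps of widths $\eta_k$, the two bumps of width $\eps$ near $x_l$, and a non-negative remainder common to $\omega$ and $\omega'$. Each of the two bumps has mass $\lambda=c_1\eps$, and they are shifted by $\pm\theta$ if $\omega_l=1$. Collect in $V$ the contributions of the drift, of the remainder and of the unshifted centres of the bumps. Lemma \ref{lem:info} shows that the laws of $\Lambda(\varphi)$ satisfy
$$d_H^2(P_\omega,P_{\omega'})\le Cc_2^2\,\frac{N\eps^{2\beta+1}}{\psi(\eps)} .$$
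For general $\varphi$, the integrals over $\{|s|\le T,\ |\varphi(s)|\le T\}$ converge in probability as $T\to\infty$, so the bound persists. Take $\eps=\eps_N$ and $c_2$ so small that the bound is at most one. Lemma \ref{lem:assouad} and the lower bounds on $e_l$ complete the proof.
\end{proof}

\begin{remark}
The hypotheses do not depend on $\varphi$. Theorem \ref{th:low} therefore remains true for random designs that are independent of $\Lambda$.
\end{remark}

\section{Estimation from Repeated Clusters}\label{sec:est}

Let $g=(g_1,\dots,g_r)$ have components in the span of $f(t_1-\cdot),\dots,f(t_{n_0}-\cdot)$. Then $Z=\Lambda(g)$ is computed from a cluster of $n_0$ values of $X$. We want $Z$ to be of order $\eps$ unless a large jump falls into a set of volume about $p$. In that case a function $\xi(Z)$ should reveal the size of the jump.

Put $m=\lceil\beta\rceil+3$ and $\rho_\eps(u)=\eps^{-1}(1+|u|/\eps)^{-m}$. Let $0<\eps<1$, $\eps^2/C_0\le p\le C_0$ and $x_0\in I$. We assume that $g$, $\xi:\R^r\to\R$ and $H:\R^r\to\mathbb C$ satisfy the following conditions throughout $\T$.
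\begin{description}
\item[(P1)] $\int\psi(\eps/|g(s)|)ds\le\delta$ and $P(|Z|>\delta\eps)\le1/2$.
\item[(P2)] $\xi$ is positively homogeneous of degree one and $C_0$-Lipschitz, $|\xi(z)|\le C_0|z_1|$, and $\int\psi(1/|g_1(s)|)ds\le C_0p$.
\item[(P3)] $H(z)=\int e^{i\langle u,z\rangle}\sigma(du)$ for a finite complex measure $\sigma$ on $\{|u|\le A/\eps\}$, and $|H(z)|\le C_0\rho_\eps(\xi(z)-x_0)$.
\item[(P4)] $\big|\iint_{|xg(s)|>\eps}H(xg(s))v_0(x)\,dx\,ds-p\,v_0(x_0)\big|\le C_0p\,\eps^\beta$.
\end{description}

Let $Z^1,\dots,Z^n$, $n\ge2$, be independent copies of $Z$. Consider the mixed differences
$$D_j=\sum_{\mathcal I\subset\{1,\dots,j\}}(-1)^{j-|\mathcal I|}H\Big(\sum_{i\in\mathcal I}Z^i\Big).$$
Let $\bar D_j$ be the average of this expression over $\lfloor n/j\rfloor$ disjoint groups of $j$ copies. Our estimator is
\begin{equation}\label{eq:est}
\hat v(x_0)=\frac1p\operatorname{Re}\sum_{j=1}^{\lceil\log_2n\rceil}\frac{(-1)^{j+1}}{j}\,\bar D_j .
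\end{equation}
The next lemma is proved in the Appendix. In its applications it matters that $\delta$ does not depend on $C_0$.

\begin{lemma}\label{lem:mom}
There is $\delta=\delta(r,A,\beta)>0$ such that {\rm(P1)--(P4)} imply
$$\E|D_j|\le Cp\,8^{-j}\quad(j\ge1),\qquad\Big|\sum_{j=1}^\infty\frac{(-1)^{j+1}}j\E D_j-p\,v_0(x_0)\Big|\le Cp\,\eps^\beta,$$
where $C$ depends only on $r,A,\beta,C_0$ and $I$.
\end{lemma}

\begin{theorem}\label{th:est}
Under {\rm(P1)--(P4)} with this $\delta$,
$$\E|\hat v(x_0)-v_0(x_0)|^2\le C\Big(\eps^{2\beta}+\frac1{np\eps}\Big).$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mom}, the bias is at most $C(\eps^\beta+n^{-3})$. Since $|D_j|\le C_02^j/\eps$, we also have $\E|D_j|^2\le C4^{-j}p/\eps$. Minkowski's inequality bounds the standard deviation by
$$\frac Cp\sum_{j\ge1}\frac1j\Big(\frac{2j}n\,4^{-j}\,\frac p\eps\Big)^{1/2}\le\frac C{\sqrt{np\eps}}.\qedhere$$
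\end{proof}

The following bounds will be used to check (P1) and (P2).

\begin{lemma}\label{lem:noise}
Let $g\in L^1\cap L^2$ be $\Lambda$-integrable with $\int g=0$, and let $\eps\le1$. Put
$$\mathcal B=\iint_{|x|>\eps}\min\{1,|xg(s)|/\eps\}\,w(|x|)\,dx\,ds.$$
Then
$$\int\psi\Big(\frac\eps{|g(s)|}\Big)ds\le\psi(\eps)\|g\|_2^2+\mathcal B,\qquad\E\min\Big\{1,\frac{|\Lambda(g)|}\eps\Big\}\le\sqrt{\psi(\eps)}\,\|g\|_2+\mathcal B.$$
Moreover $\mathcal B\le\psi(\eps)\nu_d(\supp g)$. Under {\rm(W)} also $\mathcal B\le C\psi(\eps)\int|g|^\kappa$.
\end{lemma}

\begin{proof}
For the first bound, split the integral defining $\psi$ at $|x|=\eps$. Since $\int g=0$, the drift and the truncation level do not affect $\Lambda(g)$. Thus $\Lambda(g)$ is the sum of a centred term with second moment at most $\eps^2\psi(\eps)\|g\|_2^2$ and of the terms $xg(s)$ with $|x|>\eps$. Subadditivity of $\min\{1,\cdot\}$ gives the second bound. The last two follow from $\min\{1,t\}\le1$ and $\min\{1,t\}\le t^\kappa$.
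\end{proof}

\section{Construction of the Clusters}\label{sec:con}

In this section $\eps$ is small and $p=c_3/\psi(\eps)$, where the small constant $c_3$ is chosen after $\delta$. By \eqref{eq:doubling}, $c\eps^2\le p\le C$. Fix an even Schwartz function $k$ on $\R$ such that $\F k=1$ near zero and $\F k=0$ outside $[-1,1]$. Put $k_\eps=\eps^{-1}k(\cdot/\eps)$.

Let $\chi_J\in C_c^\infty(J)$ be equal to one near $I$. All moments of $k$ of positive order vanish, so Taylor's formula gives, uniformly in $x_0\in I$,
\begin{equation}\label{eq:bias}
\int k_\eps(x-x_0)\chi_J(x)v_0(x)dx=v_0(x_0)+O(\eps^\beta).
\end{equation}
The clusters below do not depend on $x_0$, and all bounds are uniform in $x_0\in I$. It is therefore enough to treat the pointwise loss.

\subsection{Simple Kernels}

Let $\mathcal D$ be the finite set of non-zero differences of values of $f$, the value zero included. The volume of $\{s:f(t-s)\ne f(-s)\}$ is continuous in $t$. It vanishes at $t=0$ and equals $2\nu_d(\supp f)$ for large $|t|$. For small $c_3$ we can thus choose $t$ in a fixed ball such that
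$$g_1(s)=f(t-s)-f(-s)\quad\text{satisfies}\quad\nu_d(\supp g_1)=p .$$
Put $S_a=\{g_1=a\}$ and $p_a=\nu_d(S_a)$ for $a\in\mathcal D$. Choose $a_*$ with $p_{a_*}\ge p/|\mathcal D|$.

A jump $(s,x)$ with $s\in S_a$ contributes $ax$ to $\Lambda(g_1)$, so we again face a mixture of dilations. To separate them, we add a second measurement that reads $x$ itself, though only roughly.

\begin{lemma}\label{lem:F}
There is a constant $C_f$ such that, for every $\delta_1>0$, some $n_1=n_1(f,\delta_1)$ has the following property. For each $t$ as above there is a linear combination $F$ of $n_1$ translates $f(\tau_i-\cdot)$ with
$$|F(s)|\le C_f\id\{|s|\le C_f\},\qquad\int_{S_a}|F-1|\,ds\le\delta_1p_a\quad(a\in\mathcal D).$$
\end{lemma}

\begin{proof}
By the Weierstrass theorem, some moment $\int y^{\bf n}f(y)dy$ is non-zero. Take such a multi-index $\bf n$ of least order and put $P(\tau)=\tau^{\bf n}/\int y^{\bf n}f(y)dy$. Then $\int P(s+y)f(y)dy=1$ for all $s$.

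Let $B$ be a fixed ball containing $\supp g_1+\supp f$ for all admissible $t$. For independent uniform points $\tau_i\in B$, set
$$F(s)=\frac{\nu_d(B)}{n_1}\sum_{i=1}^{n_1}P(\tau_i)f(\tau_i-s).$$
The size and the support of $F$ are bounded independently of $n_1$. For $s\in\supp g_1$, the variable $F(s)$ has mean one and variance at most $C/n_1$. Hence $\sum_{a:p_a>0}p_a^{-1}\int_{S_a}|F-1|$ has expectation at most $Cn_1^{-1/2}$. For large $n_1$ some realization has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:simple}]
Let $r=2$ and $A=1+\max_{\mathcal D}|a|^{-1}$, and take $\delta$ from Lemma \ref{lem:mom}. We use
$$g=(g_1,\lambda\eps F),\qquad\xi(z)=z_1/a_* .$$
The variables $\Lambda(F)$ are tight, uniformly over $\T$ and over all $F$ obeying the first bound of Lemma \ref{lem:F}. Moreover
$$\psi(\eps/|g|)\le\psi(\eps/|g_1|)+\psi\big(1/(\lambda|F|)\big).$$
Apply Lemma \ref{lem:noise} to $g_1$. It follows that (P1) holds for small $c_3$ and $\lambda>0$, chosen independently of $\delta_1$. Condition (P2) is immediate.

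Let $\mathcal Z=\bigcup_{a\in\mathcal D}a\bar J$, a compact set not containing zero. Choose $0<\omega\le\lambda/|\mathcal D|$ so small that the numbers $e^{i\omega z/a}$, $a\in\mathcal D$, are distinct for each $z\in\mathcal Z$. For $a\in\mathcal D$ and $0\le l<|\mathcal D|$, put
$$V_{al}(z)=\frac1{p_a}\int_{S_a}e^{il\omega F(s)z/a}ds .$$
If $p_a=0$, put $V_{al}(z)=e^{il\omega z/a}$ instead.

On $\mathcal Z$, the matrix $V(z)$ differs by $O(\delta_1)$ from the Vandermonde matrix $(e^{il\omega z/a})$, whose inverse is bounded there. Fix $\delta_1$ so small that $V(z)^{-1}$ is bounded as well. Each of its derivatives is then bounded, because $|F|\le C_f$. Since $p/p_{a_*}\le|\mathcal D|$, we obtain smooth functions $\vartheta_l$, with bounds independent of $\eps$, such that
\begin{equation}\label{eq:sep}
\sum_l\vartheta_l(z)\int_{S_a}e^{il\omega F(s)z/a}ds=p\,\id\{a=a_*\},\qquad z\in\mathcal Z,\ a\in\mathcal D .
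\end{equation}
Let $\tilde\vartheta_l$ be the Taylor polynomial of $\vartheta_l$ of degree $\lceil\beta\rceil$ at $a_*x_0$. Define
$$H(z_1,z_2)=k_\eps(z_1/a_*-x_0)\sum_l\tilde\vartheta_l(z_1)\,e^{il\omega z_2/(\lambda\eps)} .$$
Multiplication by a polynomial does not enlarge the support of $\F k_\eps$. Hence (P3) holds.

We turn to (P4). The domain of integration has mass at most $\delta$ by (P1). Where $\chi_J(z_1/a_*)\neq1$, the function $H$ is smaller than any power of $\eps$. We may therefore insert the factor $\chi_J(z_1/a_*)$. The restriction $|xg(s)|>\eps$ is then void, and the integral becomes
$$\sum_{a\in\mathcal D}\int k_\eps\Big(\frac{ax}{a_*}-x_0\Big)\chi_J\Big(\frac{ax}{a_*}\Big)\Big[\sum_l\tilde\vartheta_l(ax)\int_{S_a}e^{il\omega F(s)x}ds\Big]v_0(x)\,dx .$$
By \eqref{eq:sep}, the bracket equals $p\,\id\{a=a_*\}+O(p|ax-a_*x_0|^{\lceil\beta\rceil+1})$. The density $v_0$ is bounded on the range of integration. Now \eqref{eq:bias} gives (P4).

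The cluster has $n_0=n_1+2$ points. Take $n=\lfloor N/n_0\rfloor$ translates of it, so far apart that the corresponding copies of $Z$ are independent. For $\eps=\eps_N$, Theorem \ref{th:est} gives
$$R_N(f)\le C\Big(\eps_N^{2\beta}+\frac{\psi(\eps_N)}{N\eps_N}\Big)=2C\eps_N^{2\beta}.$$
Theorem \ref{th:low} supplies the lower bound.
\end{proof}

\subsection{Kernels with a Singular Point}

Assume (S) and (W), and normalize $u_1(0)=1$. The factor by which a jump is multiplied now varies continuously with its position. We recover the position from the direction of the vector $Z$.

Put $h=p^{1/d}$. Condition (W) implies $\psi(\eps)\ge c\eps^{-\kappa}$, so $h^d\le C\eps^\kappa$. Fix an even integer $q$ with
\begin{equation}\label{eq:q}
\kappa(q-\gamma)\ge d+2d(\beta+1)/\kappa .
\end{equation}
Let $\nabla_h^{\bf n}$ be the forward difference with step $h$ and multi-index $\bf n$. Define the vectors
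$$\Gamma_h(y)=\big(h^{-\gamma}(\nabla_h^{\bf n}f)(hy)\big)_{|{\bf n}|=q},\qquad\Gamma_0(y)=\big(\nabla_1^{\bf n}\Phi(y)\big)_{|{\bf n}|=q}.$$
The tensor $D^q\Phi$ is homogeneous of degree $\gamma-q$ on $\R^d\setminus\{0\}$. Call a ray from the origin \emph{regular} if $D^q\Phi$ does not vanish on it.

\begin{lemma}\label{lem:Gamma}
\begin{enumerate}
\item[(a)] As $h\to0$, $\Gamma_h\to\Gamma_0$ with all derivatives, locally uniformly on $\R^d\setminus\Z^d$, and $\Gamma_0\not\equiv0$ there. If $\gamma>0$, then $\Gamma_0$ is continuous and $\Gamma_h\to\Gamma_0$ locally uniformly on $\R^d$.
\item[(b)] There are $R_0,c_4,C_4>0$ such that the following holds for all small $h\ge0$ and $|y|\ge R_0$. We have $|\Gamma_h(y)|\le C_4|y|^{\gamma-q}$. If $y$ lies on a regular ray and $|y|\le2h^{-1/2}$, then $|\Gamma_h(y)|\ge c_4|y|^{\gamma-q}$. Furthermore $\int(|\Gamma_h|^2+|\Gamma_h|^\kappa)\le C$.
\item[(c)] If $d\ge2$, all rays are regular. If $d=1$ and $\gamma\le0$, the positive ray is regular. On a ray that is not regular, $|\Gamma_h(y)|\le Ch^{q-\gamma}$ for $|y|\ge R_0$.
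\end{enumerate}
\end{lemma}

\begin{proof}
(a) For bounded $y$, the term $u_0$ contributes $O(h^{q-\gamma})$, with all derivatives. In the power cases, $h^{-\gamma}(\Phi u_1)(hy)=\Phi(y)u_1(hy)$. In the logarithmic case there is the extra term $h^{-\gamma}\log h\,(|\cdot|^\gamma u_1)(hy)$. It contributes $O(h^{q-\gamma}|\log h|)$ because $|\cdot|^\gamma u_1$ is smooth. This proves the convergence. Near the origin, each component of $\Gamma_0$ is $\Phi$ plus a smooth function, so $\Gamma_0\not\equiv0$.

(c) Let $d\ge2$. Along a line tangent to the unit sphere, $\Phi$ equals $(1+t^2)^{\gamma/2}$ or $\frac12(1+t^2)^{\gamma/2}\log(1+t^2)$. In the respective cases of (S), the Taylor coefficient of $t^q$ is non-zero since $q>\gamma$ is even. Let $d=1$. The claim for $\gamma\le0$ follows by differentiation. On a ray that is not regular, $\Phi$ is a polynomial, so $f^{(q)}$ is bounded there.

(b) By the Leibniz rule, $D^qf(x)=D^q\Phi(x)+o(|x|^{\gamma-q})$ as $x\to0$. Also $\|D^qf(x)\|\le C|x|^{\gamma-q}$ for all $x\neq0$. For $|y|>2q$, each component of $\Gamma_h(y)$ is an average of $h^{q-\gamma}\partial^{\bf n}f(h(y+u))$ over $|u|\le q$. This gives the upper bound. For $|y|\le2h^{-1/2}$, it also shows that the component equals
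$$\partial^{\bf n}\Phi(y)+\big(o(1)+O(|y|^{-1})\big)|y|^{\gamma-q},$$
where $o(1)$ is uniform as $h\to0$. The lower bound follows. On $\{|y|\le R_0\}$, $|\Gamma_h|$ is dominated by a constant multiple of a finite sum of translates of $1+|\Phi|$. The integral bound follows from $\gamma>-d/2$ and \eqref{eq:q}.
\end{proof}

For $z\in\R^r$ with $z_1\neq0$, write $[z]=(z_2,\dots,z_r)/z_1$.

\begin{lemma}\label{lem:read}
One can order the components of $\Gamma_h$ and choose finitely many shifts $\tau_1=0,\tau_2,\dots$ such that $G_h(y)=(\Gamma_h(y+\tau_i))_i\in\R^r$ has the following properties for small $h$.
\begin{enumerate}
\item[(a)] There is a point $y_0$ with $G_{0,1}(y_0)\ne0$, near which $G_0$ is continuous and $G_h\to G_0$ uniformly.
\item[(b)] There are balls $U$ around $y_0$ and $O$ around $[G_0(y_0)]$, sets $E_h$ disjoint from $U$, and smooth functions $\phi_h:O\to\R$ such that, for a.e.\ $y\notin E_h$,
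$$[G_h(y)]\in O\quad\Longrightarrow\quad y\in U\ \text{ and }\ G_{h,1}(y)=\phi_h([G_h(y)]).$$
The functions $\phi_h$, $1/\phi_h$ and each of their derivatives are bounded uniformly in $h$.
\item[(c)] On $E_h$ we have $|\Gamma_h|\le C$, and $\int_{E_h}|\Gamma_h|^\kappa\le Ch^{(\kappa(q-\gamma)-d)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $y_0\notin\Z^d$ with $\Gamma_0(y_0)\neq0$, and put a non-zero component first.

\emph{Distant points.} Choose $\tau_2$ with $y_0+\tau_2\notin\Z^d$ and
$$|\Gamma_0(y_0+\tau_2)|<\frac{c_4}{4C_4}|\Gamma_0(y_0)|.$$
By Lemma \ref{lem:Gamma}(b) there is $R_1>R_0+|\tau_2|+|y_0|$ such that, on regular rays and for $R_1\le|y|\le h^{-1/2}$,
$$|\Gamma_h(y+\tau_2)|\ge\frac{c_4}{2C_4}|\Gamma_h(y)|.$$
Whatever further shifts are added, such $y$ cannot satisfy $[G_h(y)]\in O$ if $O$ is small. Let $E_h$ consist of all other $y$ with $|y|>R_1$. Then (c) follows from Lemma \ref{lem:Gamma}(b),(c).

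\emph{Linear independence.} Let $\Sigma=\R^d$ if $\gamma>0$, and $\Sigma=\{|\tau|>R_0+R_1+2q\}$ otherwise. For $\tau\in\Sigma$, the function $\Gamma_h(\cdot+\tau)$ converges uniformly on $\{|y|\le R_1\}$ to a continuous limit. We claim:
\begin{enumerate}
\item[(i)] for $y\ne y_0$, $|y|\le R_1$, the functions $\Gamma_0(y_0+\cdot)$ and $\Gamma_0(y+\cdot)$ are linearly independent on $\Sigma$;
\item[(ii)] the functions $\Gamma_0,\partial_1\Gamma_0,\dots,\partial_d\Gamma_0$ are linearly independent on $(y_0+\Sigma)\setminus\Z^d$.
\end{enumerate}
Otherwise $\Gamma_0(\cdot+e)=\lambda\Gamma_0$ on $y_0+\Sigma$, or $\partial_e\Gamma_0=\lambda\Gamma_0$ on $(y_0+\Sigma)\setminus\Z^d$, for some $e\neq0$ and $\lambda\in\R$. Thus $\Gamma_0$ is geometric along progressions with step $e$, or exponential along lines with direction $e$. If $\gamma>0$, this holds on entire progressions or lines, by continuity. Since $\Gamma_0$ vanishes at infinity, it forces $\Gamma_0\equiv0$, a contradiction. If $\gamma\le0$, one of the rays in the directions $\pm e$ is regular. On it $|\Gamma_0(y)|\asymp|y|^{\gamma-q}$, again a contradiction.

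\emph{Points near $y_0$.} By (ii), we can add finitely many shifts with $y_0+\tau\notin\Z^d$ such that $G_0(y_0),\partial_1G_0(y_0),\dots,\partial_dG_0(y_0)$ are linearly independent. Then $y\mapsto[G_0(y)]$ is an immersion at $y_0$. Hence, for a coordinate projection $P$ onto $\R^d$, the map $y\mapsto P[G_0(y)]$ is a local diffeomorphism.

By Lemma \ref{lem:Gamma}(a) and the inverse function theorem, there is an open ball $U\subset\{|y|<R_1\}$ around $y_0$ with the following properties for small $h$. On $U$ we have $|G_{h,1}|\ge c$. The map $P[G_h(\cdot)]$ is injective on $U$, and its image contains a fixed neighbourhood of $P[G_0(y_0)]$. Each derivative of its inverse $Y_h$ is bounded uniformly in $h$. Put $\phi_h=G_{h,1}\circ Y_h\circ P$.

\emph{Remaining points.} The set $\{|y|\le R_1\}\setminus U$ is compact. By (i), finitely many further shifts from $\Sigma$ give a subvector $G_h'$ such that $G_0'(y)$ and $G_0'(y_0)$ are linearly independent for all $y$ in this set. By uniform convergence, the angle between the lines spanned by $G_h'(y)$ and $G_0'(y_0)$ is bounded below. A sufficiently small ball $O$ therefore excludes these $y$ too. The projection $P$ ignores the new coordinates. This proves (b), and (a) holds by construction.
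\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sing}]
Put $g(s)=G_h(-s/h)$. Its components are combinations of a fixed number of translates $f(t_i-\cdot)$. We have $\int g=0$ and $\int(|g|^2+|g|^\kappa)\le Cp$. By Lemma \ref{lem:noise}, the integral bound in (P2) holds, and (P1) holds for any given $\delta$ once $c_3$ is small.

Choose non-negative $\chi,\chi_1\in C_c^\infty(O)$ with $\chi=1$ near the centre of $O$ and $\chi_1=1$ on the support of $\chi$. Define
$$\xi(z)=z_1\frac{\chi_1([z])}{\phi_h([z])},\qquad H_0(z)=\frac1{c_h}\,k_\eps(\xi(z)-x_0)\,\chi_J(\xi(z))\,\chi([z]),$$
where $c_h=\int_U\chi([G_h(y)])dy$. Both functions are set to zero unless $z_1\neq0$ and $[z]\in O$. Lemma \ref{lem:read}(a) gives $c_h\ge c$. The function $\xi$ satisfies (P2), with a Lipschitz bound $\ell\ge1$ that does not depend on $h$ or $c_3$.

For $y\notin E_h$ with $\chi([G_h(y)])\ne0$, Lemma \ref{lem:read}(b) gives $y\in U$ and $\xi(xG_h(y))=x$. Hence the points $s=-hy$ with $y\notin E_h$ contribute exactly
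$$p\int k_\eps(x-x_0)\chi_J(x)v_0(x)dx$$
to $\iint H_0(xg(s))v_0(x)\,dx\,ds$. On the support of $H_0$ we have $|z_1|\ge c$. By (W), Lemma \ref{lem:read}(c) and \eqref{eq:q}, the other points contribute at most
$$C\eps^{-1}p\int_{E_h}|\Gamma_h|^\kappa\le C\eps^{-1}p\,h^{d(\beta+1)/\kappa}\le Cp\,\eps^\beta.$$
By \eqref{eq:bias}, $H_0$ satisfies (P4).

It remains to cut off high frequencies. The function $H_0$ is an integral over $|t|\le1/\eps$, with a bounded weight, of the functions $e^{-it\xi(z)}\chi_J(\xi(z))\chi([z])$. Their supports lie in a fixed compact subset of $\{z_1\ne0\}$, where each derivative of $\xi$ is bounded uniformly in $h$. For $|u|\ge2\ell/\eps$, the phase $\langle u,z\rangle-t\xi(z)$ has gradient of length at least $|u|/2$. Repeated integration by parts yields
$$|\F H_0(u)|\le C_j\eps^{-1}|u|^{-j},\qquad|u|\ge2\ell/\eps,\quad j\ge1 .$$
Let $K$ be a Schwartz function on $\R^r$ with $\F K=1$ on $\{|u|\le2\ell\}$ and $\F K=0$ outside $\{|u|\le4\ell\}$. Put $H=H_0*\eps^{-r}K(\cdot/\eps)$. Then $\|H-H_0\|_\infty$ is smaller than any power of $\eps$, so $H$ satisfies (P4). Since $\xi$ is Lipschitz, the bound $|H_0|\le C\rho_\eps(\xi-x_0)$ passes to $H$. Thus (P3) holds with $A=4\ell$. We now fix $\delta=\delta(r,A,\beta)$ and then $c_3$.

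Finally, place $n=\lfloor N/n_0\rfloor$ translates of the cluster at mutual distances at least $3T$. The corresponding copies of $\Lambda(g\id_{\{|s|\le T\}})$ are independent. For $\tilde g=g\id_{\{|s|>T\}}$, the L\'evy--It\^o form gives
$$\sup_\T\E\min\{1,|\Lambda(\tilde g)|\}\le C\Big(\|\tilde g\|_1+\|\tilde g\|_2+\int|\tilde g|^\kappa\Big)\to0,\qquad T\to\infty.$$
For fixed $N$, the estimator \eqref{eq:est} is a bounded Lipschitz function of $(Z^1,\dots,Z^n)$, uniformly in $x_0$. Its risk therefore converges, uniformly over $\T$, to the risk for independent copies. Take $\eps=\eps_N$ and $T=T(N)$ large. Theorems \ref{th:est} and \ref{th:low} finish the proof.
\end{proof}

\section{The Ornstein--Uhlenbeck Kernel}\label{sec:ou}

For the one-sided exponential kernel, moving a jump between two neighbouring observation times has the same effect as changing its size. Its position can then not be recovered as in Lemma \ref{lem:read}.

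\begin{proof}[Proof of Theorem \ref{th:ou}]
Let $t_1<\dots<t_N$, $h_1=\infty$ and $h_i=t_i-t_{i-1}$. The sample is equivalent to the independent variables $X(t_1)$ and $X(t_i)-e^{-h_i}X(t_{i-1})$, $i\ge2$. Use the hypotheses \eqref{eq:hyp}. The variable with gap $h$ is the sum of two independent terms. The law of the first does not depend on $\omega$. The second is the sum of the points of a Poisson process with intensity
$$m_\omega(z)=\int_0^he^uv_0(e^uz)du=\frac1{|z|}\Big|\int_z^{e^hz}v_0(x)dx\Big| .$$
Let $\omega,\omega'$ differ in the coordinate $l$. Since $\int e_l=0$, the two intensities agree unless $z$ or $e^hz$ is within $4\eps$ of $x_l$. The set of such $z$ has measure $O(\eps)$ with respect to $dz/|z|$. On it, by \eqref{eq:el},
$$|z|\,m_\omega(z)\ge c\min\{h,1\},\qquad|z|\,|m_\omega(z)-m_{\omega'}(z)|\le C\eps^\beta\min\{h,\eps\}.$$
Consequently
$$\int\big(\sqrt{m_\omega}-\sqrt{m_{\omega'}}\big)^2dz\le C\eps^{2\beta+1}\frac{\min\{h,\eps\}^2}{\min\{h,1\}}\le C\eps^{2\beta+2}.$$
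Thus $d_H^2(P_\omega,P_{\omega'})\le CN\eps^{2\beta+2}$ for every design. Lemma \ref{lem:assouad} with $\eps=cN^{-1/(2\beta+2)}$ proves the first claim.

If $\bar b=0$ and $\int_0^1xw(x)dx<\infty$, then $\eps\psi(\eps)\to0$ by dominated convergence. Hence $N\eps_N^{2\beta+2}\to0$, which proves the second claim.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Let $\delta<1/4$, $\eta=\sqrt\delta$ and $R(z)=\rho_\eps(\xi(z)-x_0)$. The constants $A_1,A_2,A_3\ge1$ below depend only on $r,A,\beta$. The constants $C$ may also depend on $C_0$, $I$ and $\delta$, but not on the indices $j,k$.

\emph{Step 1: derivatives of $H$.} Since $\xi$ is Lipschitz and $\xi(0)=0$,
\begin{equation}\label{eq:R}
R(z+y)\le CR(z)(1+|y|/\eps)^m,\qquad R(0)\le C\eps^{m-1}\le Cp\,\eps^\beta .
\end{equation}
Let $\F K\in C_c^\infty(\R^r)$ be equal to one on $\{|u|\le A\}$. Then $H=H*\eps^{-r}K(\cdot/\eps)$. Differentiating $u^{\bf n}\F K(u)$ a fixed number of times shows that $\int(1+|y|)^m\|D^jK(y)\|dy\le CA_1^j$. Therefore
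\begin{equation}\label{eq:DH}
\|D^jH(z)\|\le C(A_1/\eps)^jR(z),\qquad j\ge0 .
\end{equation}

\emph{Step 2: decomposition of $Z$.} Write $Z=S+B$, where $B$ is the sum of $xg(s)$ over the jumps with $|xg(s)|>\eps$. The term $S$ is independent of these jumps. By (P1), their number $\mathcal N$ is Poisson with mean at most $\delta$, and $\E|S-\E S|^2\le\delta\eps^2$.

The events $\{\mathcal N=0\}$, $\{|Z|\le\delta\eps\}$ and $\{|S-\E S|\le2\eta\eps\}$ have a common point, because their complements have total probability less than one. Hence $|\E S|\le3\eta\eps$ and $\E|S/\eps|^2\le10\delta$. The jumps of $S/\eps$ are bounded by one, so all its cumulants are bounded by an absolute constant. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:S}
\E\big[(|S|/\eps+\eta)(1+|S|/\eps)^m\big]\le A_2\eta .
\end{equation}

\emph{Step 3: sums of large jumps.} Let $M$ be the image of the measure
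$$\id\{|xg(s)|>\eps\}\,w(|x|)\,dx\,ds$$
under $(s,x)\mapsto xg(s)$. Define $M'$ in the same way with $\eps/2$ in place of $\eps$. By \eqref{eq:doubling} and (P1), $M'$ has mass at most $4\delta$.

Let $k\ge1$ and $\lambda\in[1,2]$. Substitute $x=\lambda x'$ for all $k$ jump sizes. Since $w$ is non-increasing,
$$\int R\,dM^{*k}\le2^k\int R(\lambda z)\,M'^{*k}(dz).$$
We average this inequality over $\lambda$. By homogeneity of $\xi$,
$$\int_1^2R(\lambda z)\,d\lambda\le C\,\id\{|\xi(z)|\ge|x_0|/4\}+C\eps^{m-1}.$$
If $|\xi(z)|\ge|x_0|/4$, then $|z_1|\ge c$, so one of the $k$ jumps has $|xg_1(s)|\ge c/k$. By \eqref{eq:doubling} and (P2), such jumps have mass at most $Ck^2p$. Hence
\begin{equation}\label{eq:M}
\int R\,dM^{*k}\le C2^k\big(k^3p(4\delta)^{k-1}+p(4\delta)^k\big)\le Cp\,(16\delta)^k .
\end{equation}
By \eqref{eq:R}, the final bound also holds for $k=0$.

\emph{Step 4: the bound for $D_j$.} The variable $D_j$ is the mixed difference of $H$ at zero with increments $Z^1,\dots,Z^j$. Expand the differences with $|Z^i|>\eps$, and estimate the others by derivatives. By \eqref{eq:R} and \eqref{eq:DH},
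$$|D_j|\le CA_1^j(1+j)^m\prod_{i=1}^j\min\{1,|Z^i|/\eps\}\sum_{\mathcal I\subset\{1,\dots,j\}}R\Big(\sum_{i\in\mathcal I}Z^i\Big).$$
Distinguishing the cases $\mathcal N^i=0$ and $\mathcal N^i\ge1$, we see that
$$\min\{1,|Z^i|/\eps\}\le(|S^i|/\eps+\eta)\,\eta^{-\mathcal N^i}.$$
Also, by \eqref{eq:R},
$$R\Big(\sum_{i\in\mathcal I}Z^i\Big)\le CR\Big(\sum_{i\in\mathcal I}B^i\Big)\prod_{i=1}^j(1+|S^i|/\eps)^m .$$
We have $\E\,\eta^{-\mathcal N}\le e^\eta$. Expanding the compound Poisson law and using $v_0\le w(|\cdot|)$ and \eqref{eq:M}, we obtain
$$\E\Big[\eta^{-\mathcal N^1-\dots-\mathcal N^j}R\Big(\sum_{i\in\mathcal I}B^i\Big)\Big]\le e^{j\eta}\sum_{k=0}^\infty\frac{(j/\eta)^k}{k!}\int R\,dM^{*k}\le Cp\,e^{17j\eta}.$$
Together with \eqref{eq:S} and independence, this gives $\E|D_j|\le Cp(A_3\eta)^j$. Choose $\delta$ such that $A_3\eta\le1/8$.

\emph{Step 5: the series.} Let $\varphi_Z$ be the characteristic function of $Z$. For $|u|\le A/\eps$ we have $|\varphi_Z(u)-1|\le4A\eta+2\delta$. Decrease $\delta$ so that this is at most $1/2$. On this ball, the L\'evy--Khintchine exponent of $Z$ is then the principal logarithm of $\varphi_Z$. Since $\E D_j=\int(\varphi_Z-1)^jd\sigma$, it follows that
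$$\sum_{j=1}^\infty\frac{(-1)^{j+1}}j\,\E D_j=\int\log\varphi_Z\,d\sigma .$$
By the L\'evy--Khintchine formula, the right-hand side equals
\begin{align*}
&DH(0)\,\E S+\frac{b_0}2\int g^\top D^2H(0)\,g\,ds\\
&\quad+\iint_{|xg|\le\eps}\big(H(xg)-H(0)-xDH(0)g\big)v_0(x)\,dx\,ds\\
&\quad+\iint_{|xg|>\eps}\big(H(xg)-H(0)\big)v_0(x)\,dx\,ds .
\end{align*}
By \eqref{eq:DH}, (P1) and Step 2, this differs from the integral in (P4) by at most $C\sup_{|z|\le\eps}R(z)$. By \eqref{eq:R} the difference is $O(p\,\eps^\beta)$, and (P4) completes the proof.
\end{proof}

\end{document}
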